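# The Approximability of Decentralized Monitoring of Anytime Algorithms

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several agents run anytime algorithms on parts of one problem, they must decide when to stop, each knowing little about the progress of the others. Carlin and Zilberstein showed that optimizing this decision is NP-complete in two settings of the monitoring costs. We determine how well it can be approximated, for nonnegative utilities, any fixed number $n\ge2$ of agents, and any fixed pair of costs. If local monitoring is free and communication is impossible, the best single agent acting alone earns a $1/n$ fraction of the optimum. We prove that guaranteeing $1/n+\epsilon$ is NP-hard once the horizon $T$ is a large enough constant. If global monitoring costs no more than local monitoring, the problem is solvable in polynomial time. For all other costs, stopping at the best fixed time earns a $1/T$ fraction, and we prove that this ratio is optimal up to a constant factor unless P = NP. The constant depends only on the ratio of the costs.

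**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]; F.2.2 [Nonnumerical Algorithms and Problems]

**General Terms:** Algorithms, Theory

**Keywords:** meta-level control, optimal stopping, hardness of approximation

## 1. INTRODUCTION

An anytime algorithm can be interrupted, and its answer tends to be better the longer it has run [7]. Since delay is costly, the system that uses it needs a rule for when to inspect its progress and when to act. For one agent, dynamic programming finds the best rule in polynomial time [10].

Carlin and Zilberstein [5] extended this question to a team. Each agent can inspect its own progress at cost $C_L$, the team can pool its information at cost $C_G$, and any agent can end the computation for everyone. Their main theorem states that optimal monitoring is NP-complete for a fixed number of agents when $C_G=\infty$. A second theorem gives the same conclusion when $C_L=0$ and $C_G$ is a constant. Both concern exact optimization, and leave open whether an efficient method can come close to the optimum.

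In this paper we answer that question for every fixed pair of costs. Table 1 gives the results, for nonnegative utilities, a fixed number $n\ge2$ of agents, and horizon $T$.

| Costs | Achievable in polynomial time | NP-hard to achieve |
|---|---|---|
| $C_L=0$, $C_G=\infty$ | $1/n$ | $1/n+\epsilon$, for $T\ge T_0(n,\epsilon)$ |
| $C_L>0$, $C_G=\infty$ | $1/T$ | $K/T$, for $T\ge K$ |
| $0\le C_L<C_G<\infty$ | $1/T$ | $K'/T$, for $T\ge K'$ |
| $C_G\le C_L$ | $1$ | none |

*Table 1: Guaranteed fractions of the optimal value. $K$ is an absolute constant, and $K'$ depends only on $C_L/C_G$.*

The hardness results are our main contribution. The first two rows strengthen the hardness in the main theorem of [5]. They hold even if quality never decreases and utility is monotone in quality and time. The third row strengthens the second theorem of [5], and extends it to the case where both kinds of monitoring are costly.

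The algorithms that match these bounds are elementary. Although $n$ coordinated agents can earn almost $n$ times as much as any one of them, no efficient method guarantees any fixed part of this gain unless P = NP. In the second and third rows, no constant ratio is achievable over all horizons, even for two agents.

## 2. DECENTRALIZED MONITORING

We use the model of [5], and write $[k]=\{1,\dots,k\}$.

*Definition 1.* A *decentralized monitoring problem* (DMP) consists of the following.

- There are $n$ agents, and the time steps are $0,\dots,T-1$.
- Agent $i$ has a finite set $Q_i$ of quality levels. Its quality $q_i^t$ follows a Markov chain with transition matrix $P_i$ and known initial level. The chains are independent.
- A utility $U(\vec q,t)$ is earned if computation ends at step $t$ with joint quality $\vec q$.
- The monitoring costs are $C_L\in[0,\infty)$ and $C_G\in[0,\infty]$.

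The matrices and the utility are explicit tables, and all finite numbers are rationals written in binary.

Each step has three stages. First, each agent may *monitor locally*, which costs $C_L$ and shows it its current quality. Second, any agent may *call* for global monitoring. If there is a call, the team pays $C_G$ once and everyone sees the joint quality. Third, each agent stops or continues. The process ends as soon as one agent stops, and all agents stop at step $T-1$. Agents make no other observations.

We allow an agent to use both kinds of monitoring in one step. The policies that we construct never do so, and our results therefore also hold if this is forbidden.

The *value* of a joint policy is its expected utility minus its expected monitoring costs, and OPT is the largest value. A randomized policy is a mixture of deterministic ones, so we consider only deterministic policies.

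*Definition 2.* An *$\alpha$-approximation* is a polynomial-time algorithm that, given a DMP with $U\ge0$, returns a number between $\alpha\cdot\mathrm{OPT}$ and OPT.

Our algorithms also return a policy with that value. We assume $U\ge0$ throughout. Without this assumption, subtracting a constant from the utilities in our reductions makes it NP-hard even to find the sign of OPT whenever $C_L<C_G$.

*Definition 3.* A DMP is *monotone* if each $Q_i$ is totally ordered, no transition lowers quality, and $U$ is nondecreasing in each quality and nonincreasing in time.

Two observations will be used repeatedly. First, suppose $C_G=\infty$, and let $\tau_i$ be the step at which agent $i$ would stop if no other agent stopped earlier. Then $\tau_i$ is a stopping time of agent $i$'s own chain, and the process ends at $\min_i\tau_i$.

Second, adding an agent with a single quality level does not change OPT. That agent has no private information, so agent 1 can act on its behalf. Hardness of a given ratio for two agents thus extends to every $n\ge2$.

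## 3. LOCAL MONITORING

This section treats the case $C_G=\infty$. We first prove the lower bounds, and then give the algorithms that match them.

### 3.1 Complexity of Local Monitoring

An agent that stops prevents all the others from earning anything later. In our instances the agents take turns, and each can earn about one unit. If a given formula is satisfiable, each agent can stop almost always and still stay out of the way in exactly the cases that matter to its successors. If it is not, an agent that takes a fraction of its own unit destroys about the same fraction of every later unit.

We start from the hardness of Label Cover, which follows from the PCP theorem [3] and parallel repetition [14].

**Label Cover.** *For every $s>0$ there are finite alphabets $\Sigma,\Sigma'$ and a polynomial-time reduction with the following property. It maps a 3SAT formula to a bipartite graph $(V_1,V_2,E)$ without isolated vertices, with a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\sigma$ of $V_1$ by $\Sigma$ and of $V_2$ by $\Sigma'$ satisfies $e=(u,v)$ if $\pi_e(\sigma(u))=\sigma(v)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a fraction $s$ of the edges.*

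For a distribution $p$ and a function $f$, let $p(f)$ denote the mean of $f$ under $p$. The first lemma adapts Feige's partition systems [8].

**LEMMA 1.** *For every integer $m\ge2$ and every $\gamma>0$ there are an integer $\ell$ and a polynomial-time reduction with the following property. It maps a 3SAT formula to finite sets $X,Z$, a distribution $p$ on $X$, a distribution $\rho$ on $Z$, and distributions $\nu_{z,a}$ on $X$ for $z\in Z$ and $a\in[\ell]$, such that:*

*(a) If the formula is satisfiable, there are $B\subseteq X$ with $p(B)=1/m$ and a map $a^*:Z\to[\ell]$ with $\nu_{z,a^*(z)}(B)=1$ for all $z$.*

*(b) Otherwise, every $f:X\to[0,1]$ satisfies $\rho(\Delta_f)\le\gamma$, where*
$$\Delta_f(z)=\max_a|\nu_{z,a}(f)-p(f)|.$$

PROOF. Take Label Cover with $s=\gamma^2/(4m)$, and let $r=\lceil4/\gamma^2\rceil$. A random vertex of $V_1$ or $V_2$ will mean the corresponding endpoint of a uniform edge.

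Let $X=V_2\times[m]^{\Sigma'}$, and let $p$ draw a random $v\in V_2$ and an independent uniform string $\omega$. Let $Z=V_1^r$, and let $\rho$ draw $r$ independent random vertices. Identify $[\ell]$ with $\Sigma^r$. For $z=(u_1,\dots,u_r)$ and $a=(a_1,\dots,a_r)$, sample $(v,\omega)\sim\nu_{z,a}$ as follows. Choose a uniform $j\in[r]$, a uniform edge $e=(u_j,v)$ at $u_j$, and a uniform string $\omega$ subject to $\omega_{\pi_e(a_j)}=1$.

For (a), let $\sigma$ satisfy every edge. Take $B=\{(v,\omega):\omega_{\sigma(v)}=1\}$ and $a^*(z)=(\sigma(u_1),\dots,\sigma(u_r))$.

For (b), define
$$b(v)=\mathbb E_\omega f(v,\omega),\qquad g(v,c)=\mathbb E_\omega[f(v,\omega)\mid\omega_c=1]-b(v).$$
The functions $\chi_c(\omega)=(m\mathbf 1[\omega_c=1]-1)/\sqrt{m-1}$, for $c\in\Sigma'$, are orthonormal, and $g(v,c)=\sqrt{m-1}\,\mathbb E_\omega[f(v,\omega)\chi_c(\omega)]$. Bessel's inequality gives $\sum_c g(v,c)^2\le m$.

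For $u\in V_1$, averaging over the edges $e=(u,v)$ at $u$, put
$$\bar b(u)=\mathbb E_e\,b(v),\qquad h(u)=\max_{c\in\Sigma}\mathbb E_e\,|g(v,\pi_e(c))|.$$
Give $u$ a label $\sigma(u)$ that attains this maximum. Label each $v\in V_2$ at random, using each $c\in\Sigma'$ with probability at least $g(v,c)^2/m$. The expected fraction of satisfied edges is at most $s$. Hence the mean of $g(v,\pi_e(\sigma(u)))^2$ over all edges is at most $ms$. By the Cauchy–Schwarz inequality,
$$\mathbb E_u h(u)\le\sqrt{ms}=\gamma/2.$$

The definition of $\nu_{z,a}$ gives
$$\Delta_f(z)\le\frac1r\sum_{j=1}^r h(u_j)+\Big|\frac1r\sum_{j=1}^r\bar b(u_j)-p(f)\Big|.$$
Under $\rho$, the numbers $\bar b(u_j)$ are independent, lie in $[0,1]$, and have mean $p(f)$. The last term therefore has mean at most $1/\sqrt r\le\gamma/2$. $\square$

The next lemma turns this gap into a DMP. It counts utility and monitoring actions separately, so that it applies to every $C_L$.

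**LEMMA 2.** *For every $n\ge2$ and rational $\epsilon\in(0,1)$ there are integers $\ell,S_0$ with the following property. Given a 3SAT formula and integers $S\ge S_0$ and $T\ge nS\ell+2$, one can build, in time polynomial in $T$ and the size of the formula, a monotone DMP with $n$ agents, horizon $T$, $U\ge0$ and $C_G=\infty$, such that:*

*(a) $\mathbb E\,U(\vec q^{\,t},t)\le1/S$ for every $t$.*

*(b) If the formula is satisfiable, some policy has expected utility at least $n-\epsilon$ and takes at most $1+\epsilon$ monitoring actions in expectation.*

*(c) Otherwise, every policy has expected utility at most $1+\epsilon$.*

PROOF. Apply Lemma 1 with $m=\lceil2n/\epsilon\rceil$ and $\gamma=\epsilon/(4n^2)$, obtaining $\ell$. Let $S_0=\lceil4n^2\ell/\epsilon\rceil$. We first analyze an auxiliary objective and then realize it as a DMP.

**The auxiliary objective.** A *type* is a triple $y=(x,z,w)\in Y=X\times Z\times[S]$. Identify the steps $1,\dots,nS\ell$ with the triples $(j,w,a)\in[n]\times[S]\times[\ell]$ in lexicographic order. The steps with first coordinate $j$ form *phase $j$*.

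For $t=(j,w,a)$, define a distribution $\mu_t$ on $Y^n$ as follows.

- Draw $z_1,\dots,z_n$ independently from $\rho$.
- Set $w_j=w$, and draw the other $w_i$ independently and uniformly.
- Given these choices, draw the $x_i$ independently, from $\nu_{z_j,a}$ for $i<j$ and from $p$ for $i\ge j$.

For maps $\tau_i:Y\to\{0,\dots,T-1\}$, put
$$R(\tau)=\frac1S\sum_{t=1}^{nS\ell}\mu_t\big(\min_i\tau_i(y_i)=t\big).$$

**Satisfiable formulas.** Let $\tau_i(x,z,w)=T-1$ if $x\in B$, and $\tau_i(x,z,w)=(i,w,a^*(z))$ otherwise. Consider $\mu_t$ for $t=(j,w,a)$, and suppose that $a^*(z_j)=a$ and $x_j\notin B$. Then $\tau_j=t$. Every agent $i<j$ has $x_i\in B$ almost surely, and every agent $i>j$ waits beyond phase $j$. So the minimum is $t$.

Summing over $w$ and $a$, each phase contributes at least $1-1/m$. Hence
$$R(\tau)\ge n-\epsilon/2.\tag{1}$$

**Unsatisfiable formulas.** Let $\tau$ be arbitrary. If the minimum is a step $t$ of phase $j$, then one of two events occurs:

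1. $\tau_i=t$ for some $i\ne j$;
2. $\tau_j=t$, and $\tau_i$ is later than phase $i$ for every $i<j$.

For the first event, fix $j$, $a$ and $i\ne j$. The law of $y_i$ under $\mu_{(j,w,a)}$ does not depend on $w$, and the events $\tau_i=(j,w,a)$ are disjoint as $w$ varies. Their probabilities sum to at most 1. The first event therefore contributes at most $n^2\ell/S\le\epsilon/4$ to $R(\tau)$.

For the second event, let $f_i(x)$ be the probability that $\tau_i(x,z,w)$ is later than phase $i$, for $z\sim\rho$ and uniform $w$. Put $b_i=p(f_i)$. Under $\mu_{(j,w,a)}$, given $y_j=(x,z,w)$, the condition on the agents $i<j$ has probability
$$\prod_{i<j}\nu_{z,a}(f_i)\le\prod_{i<j}b_i+\sum_{i<j}\Delta_{f_i}(z).$$
The inequality holds because all the factors lie in $[0,1]$. Its right side does not depend on $a$. Thus, with $x\sim p$, $z\sim\rho$ and uniform $w$ drawn independently, the contribution of phase $j$ is at most
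$$\mathbb E\Big[\mathbf 1[\tau_j(x,z,w)\text{ is in phase }j]\Big(\prod_{i<j}b_i+\sum_{i<j}\Delta_{f_i}(z)\Big)\Big]\le(1-b_j)\prod_{i<j}b_i+n\gamma.$$
The products telescope: $\sum_j(1-b_j)\prod_{i<j}b_i=1-\prod_i b_i\le1$. Combining the two events,
$$R(\tau)\le1+n^2\gamma+\epsilon/4=1+\epsilon/2.\tag{2}$$

**Independent types.** Number the types $1,\dots,N$, and add a null type $0$. Let $\lambda=\epsilon/(2n^2\ell)$. Agent $i$ independently draws $k_i\in\{0,\dots,N\}$ with $\Pr(k_i\ge k)=\lambda^k$ for $0\le k\le N$. Comparing vectors coordinatewise, define
$$D_t(\vec k)=\frac1S\sum_{\vec y\in[N]^n,\ \vec y\le\vec k}\mu_t(\vec y)\,\lambda^{-(y_1+\dots+y_n)}$$
for $1\le t\le nS\ell$, and $D_t=0$ for all other $t$. Each $D_t$ is nonnegative and nondecreasing. For $1\le t\le nS\ell$ and any event $A$,
$$\mathbb E[D_t(\vec k)\mathbf 1_A]=\frac1S\sum_{\vec y}\mu_t(\vec y)\Pr(A\mid\vec k\ge\vec y).$$
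In particular, $\mathbb E D_t\le1/S$ for all $t$.

Given $\vec k\ge\vec y$, we have $\vec k=\vec y$ with probability at least $1-n\lambda$. So, however the maps $\tau_i$ are extended to the null type,
$$\Big|\sum_t\mathbb E\big[D_t(\vec k)\mathbf 1[\min_i\tau_i(k_i)=t]\big]-R(\tau)\Big|\le\frac{nS\ell}{S}\,n\lambda=\frac\epsilon2.\tag{3}$$

**The DMP.** Let $Q_i=\{0,\dots,T-1\}\times\{0,\dots,N\}$, ordered lexicographically, with initial level $(0,0)$. From a level $(0,\cdot)$ the chain moves to $(1,k_i)$, with $k_i$ drawn as above. It then moves from $(t,k)$ to $(t+1,k)$, and the levels $(T-1,k)$ are absorbing.

Let $D^*$ be the largest value of any $D_t$. For $q_i=(t_i,k_i)$, define
$$U(\vec q,t)=\begin{cases}0&\text{if some }t_i<t,\\ D_t(\vec k)&\text{if all }t_i=t,\\ D^*&\text{otherwise.}\end{cases}$$
Raising a quality cannot lower $U$. For fixed $\vec q$, the utility is $D^*$ before step $\min_i t_i$ and zero after it. So the DMP is monotone. Its tables have polynomially many entries, each with polynomially many bits.

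Only the middle case occurs during execution, which gives (a). Every policy induces maps $\tau_i$, so (2) and (3) give (c).

For (b), agent 1 monitors at step 1 and stops at once if its type is null. The other agents monitor at step 2, which is reached with probability at most $\lambda$. If their type is null, they wait until $T-1$. Agents with non-null types follow the maps used for (1), which is possible because phase 2 does not start before step 2. By (1) and (3), the expected utility is at least $n-\epsilon$. The expected number of monitoring actions is at most $1+n\lambda\le1+\epsilon$. $\square$

**THEOREM 1.** *Fix $n\ge2$, and consider monotone DMPs with $n$ agents, $U\ge0$ and $C_G=\infty$.*

*(a) Let $C_L=0$. For every $\epsilon>0$ there is $T_0$ such that, for each fixed horizon $T\ge T_0$, achieving the ratio $1/n+\epsilon$ is NP-hard.*

*(b) There is an absolute constant $K$ such that, for each fixed $C_L>0$ and each fixed horizon $T\ge K$, achieving the ratio $K/T$ is NP-hard.*

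PROOF. For (a), choose a rational $\epsilon'\in(0,1)$ with $(1+\epsilon')/(n-\epsilon')<1/n+\epsilon$, and apply Lemma 2 with $\epsilon'$ and $S=S_0$. Monitoring is free, so it is NP-hard to distinguish $\mathrm{OPT}\ge n-\epsilon'$ from $\mathrm{OPT}\le1+\epsilon'$.

For (b), it suffices to treat two agents. Apply Lemma 2 with $\epsilon=1/5$ and $S=\lfloor(T-2)/(2\ell)\rfloor$. If $T$ exceeds an absolute constant, then $S\ge S_0$ and $S\ge T/(4\ell)$. Multiply the utility by $5C_L/6$. For a satisfiable formula,
$$\mathrm{OPT}\ge\tfrac95\cdot\tfrac56\,C_L-\tfrac65\,C_L=\tfrac3{10}\,C_L.$$

Now suppose the formula is unsatisfiable. Until the first monitoring action nobody has observed anything, so play is deterministic. A policy therefore either monitors with certainty, or stops at a fixed step without monitoring. In the first case its value is at most $\frac65\cdot\frac56C_L-C_L=0$. In the second its value is at most $C_L/S$, by Lemma 2(a).

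The ratio between the two bounds on OPT is $10/(3S)<14\ell/T$. Any sufficiently large $K\ge14\ell$ proves the claim. $\square$

### 3.2 Solution Methods with Local Monitoring

Two simple policies match Theorem 1, the first exactly and the second up to the constant $K$.

The first uses the greedy dynamic program of [5], which is based on [10]. Let $U_i(q,t)=\mathbb E\,U(\langle q,\vec q_{-i}^{\,t}\rangle,t)$, averaging over the other agents' chains. Put $V_i(q,T-1)=U_i(q,T-1)$ and
$$V_i(q,t)=\max\Big\{U_i(q,t),\ \sum_{q'}P_i(q'\mid q)\,V_i(q',t+1)\Big\}.$$
In [5] all agents follow such rules at once, and they can interfere with one another. We let only one of them act.

*Definition 4.* In the *solo policy*, an agent with the largest $V_i(q_i^0,0)$ monitors locally at every step and stops when $V_i=U_i$. The other agents continue until step $T-1$. In the *blind policy*, nobody monitors, and the team stops at a step that maximizes $\mathbb E\,U(\vec q^{\,t},t)$.

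**THEOREM 2.** *Let $U\ge0$. Both policies and their values can be computed in polynomial time. If $C_L=0$ and $C_G=\infty$, the solo policy has value at least $\mathrm{OPT}/n$. For all costs, including finite $C_G$, the blind policy has value at least $\mathrm{OPT}/T$.*

PROOF. The computations consist of matrix powers, sums over the utility table, and the recursion above.

Suppose $C_L=0$ and $C_G=\infty$, and let an optimal policy end at $\tau=\min_i\tau_i$. Then
$$\mathrm{OPT}=\mathbb E\,U(\vec q^{\,\tau},\tau)\le\sum_i\mathbb E\,U(\vec q^{\,\tau_i},\tau_i)=\sum_i\mathbb E\,U_i(q_i^{\tau_i},\tau_i)\le\sum_iV_i(q_i^0,0).$$
The first inequality uses $U\ge0$, and the next equality uses independence of the chains. The last inequality holds because $V_i$ is the optimal stopping value for $U_i$. The solo policy earns the largest of the $n$ terms.

For any costs, $U\ge0$ gives $\mathrm{OPT}\le\sum_t\mathbb E\,U(\vec q^{\,t},t)$. The blind policy earns the largest of these $T$ terms. $\square$

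## 4. GLOBAL MONITORING

We now let $C_G$ be finite. The analysis of Lemma 2 no longer applies, because a call reveals all the types. We first build a short game in which calls are not worth their cost. We then hide this game at a random time, which the agents can find only by paying for a call.

Assume $C_L<C_G$, and rescale so that $C_G=1$ and $C_L=c\in[0,1)$.

Let $G$ be a graph without isolated vertices, possibly with parallel edges. A *random arc* $(u,v)$ is a uniform edge with a uniform orientation. Both endpoints have the same law, which we denote by $d$. Put
$$\mathrm{mc}(G)=\max_W\Pr(u\in W,\ v\notin W),$$
which is half the largest fraction of edges in a cut. We use the following hardness result [3, 11].

**Max-Cut.** *There is a constant $\delta>0$ such that, given $G$ and a rational $\beta\in[0,1/2]$, it is NP-hard to distinguish $\mathrm{mc}(G)\ge\beta+\delta$ from $\mathrm{mc}(G)\le\beta$.*

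Given $G$ and $\beta$, set
$$\theta=\frac{1-c}{8},\qquad\eta=\frac{\theta^2}{3},\qquad M=1+c-\eta(1+\beta).$$
Then $\theta\le1/8$ and $1+c-\theta\le M\le2$. A random *flag* is *free* with probability $\theta$, and is *early* or *late* with probability $(1-\theta)/2$ each.

*Definition 5.* A *round* has two agents and three steps, numbered 1, 2, 3. At step 1, agent 1's quality becomes $\xi=(\phi,u,v)$, a random flag and a random arc. At step 2, agent 2's quality becomes $\zeta=(\psi,w)$, a random flag and a vertex $w\sim d$. The two flags, the arc and the vertex are independent. They persist to the end of the round and are seen only by monitoring. Stopping at step $s$ earns $F_s+\eta H_s$, as given in Table 2. We call $F_s$ the *base* and $\eta H_s$ the *bonus*.

| $s$ | $F_s$ | $H_s$ |
|---|---|---|
| 1 | $M\,\mathbf 1[\phi\ne\text{late}]$ | $\mathbf 1[\phi=\text{free}]/\theta$ |
| 2 | $(M+c)\,\mathbf 1[\phi\ne\text{early},\ \psi\ne\text{late}]$ | $\mathbf 1[\phi=\psi=\text{free},\ w=u]/(\theta^2d(w))$ |
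| 3 | $(M+c)\,\mathbf 1[\phi\ne\text{early},\ \psi\ne\text{early}]$ | $\mathbf 1[\phi=\psi=\text{free},\ w=v]/(\theta^2d(w))$ |

*Table 2: Utilities in a round. The base makes local monitoring worthwhile, and the bonus encodes the cut.*

For each $s$,
$$\mathbb E[H_s\mid\xi]=\mathbf 1[\phi=\text{free}]/\theta,\qquad\mathbb E[H_s\mid\zeta]\le1/\theta.\tag{4}$$
So, given $\xi$, any policy has expected bonus at most $3\eta/\theta=\theta$, and has no bonus unless $\phi$ is free.

**LEMMA 3.** *The optimal value of one round, with both kinds of monitoring allowed, is $M-c+\eta(1+\mathrm{mc}(G))$.*

PROOF. Let $W$ attain $\mathrm{mc}(G)$, and consider the following policy. Agent 1 monitors locally at step 1. It continues if $\phi$ is late, or if $\phi$ is free with $u\in W$ and $v\notin W$. Otherwise it stops. Agent 2 monitors locally at step 2. It stops if $\psi$ is early, or if $\psi$ is free and $w\in W$. In all remaining cases the round ends at step 3.

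The base minus the costs is always $M-c$. Given $\xi$ with a free flag, the expected bonus is $\eta/\theta$ if agent 1 stops at step 1, and $2\eta/\theta$ if it continues. So this policy attains the stated value.

For the upper bound, fix a deterministic policy. We may assume that agent 2 does not monitor locally at step 1 and that nobody monitors at step 3, since these actions are useless.

**The second step.** Whether step 2 is reached is determined by $\xi$. If it is, let $b(\xi)$ be the expected base minus the expected costs paid at step 2, given $\xi$. We claim that $b(\xi)\le M$, and that $b(\xi)\le M-\theta$ unless the following holds for $\xi$:

$(*)$ At step 2, agent 2 monitors locally, agent 1 does not call, and agent 1 continues whenever there is no call.

There are three cases.

- A call at step 2 is certain. Then $b(\xi)\le M+c-1\le M-\theta$. This includes a call by agent 1, whose decision is determined by $\xi$.
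- A call is not certain, and agent 2 does not monitor locally. Then there is no call, and the stopping step does not depend on $\psi$. So $b(\xi)\le(M+c)(1+\theta)/2$. This is at most $M-\theta$, since
$$\frac{M-c}2-\frac{\theta(M+c)}2\ge\frac12-2\theta\ge\theta.$$
- A call is not certain, and agent 2 monitors locally. Then $b(\xi)\le(M+c)-c=M$. Suppose also that agent 1 stops when there is no call. Whenever $\psi$ is late, the team then pays for a call or earns no base. Hence $b(\xi)\le M-\frac{1-\theta}2\min\{1,M+c\}\le M-\theta$.

This proves the claim. Note also that $b(\xi)\le0$ if $\phi$ is early.

**Agent 1 does not monitor locally at step 1.** The decision to call at step 1 is then deterministic. With a call, the value is at most $M-1+\theta\le M-c$. Without one, the decision to stop at step 1 is also deterministic. Either choice earns no base for one of the flags early and late, so the value is at most $M(1+\theta)/2+\theta$. This too is at most $M-c$, because
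$$\frac{M(1-\theta)}2\ge\frac{1+c-\theta}2-\theta=c+\frac{5\theta}2.$$

**Agent 1 monitors locally at step 1.** Let $J(\xi)$ be the expected payoff given $\xi$, not counting this first cost $c$. Say that $\xi$ is *regular* if nobody calls or stops at step 1 and $(*)$ holds.

If $\xi$ is not regular, there are three possibilities. With a call at step 1, $J(\xi)\le M-1+\theta$. With a stop at step 1 and no call, $J(\xi)=F_1+\eta H_1$. Otherwise $(*)$ fails, and $J(\xi)\le M-\theta+\theta\mathbf 1[\phi=\text{free}]$. In each case,
$$J(\xi)\le M-\theta\,\mathbf 1[\phi=\text{late}]+\frac\eta\theta\mathbf 1[\phi=\text{free}].\tag{5}$$

Agent 2 enters step 2 with the same history for all regular $\xi$, and so uses the same rule. Let $\Gamma$ be the set of $w$ for which it calls on seeing $(\text{free},w)$. Let $W$ now be the set of $w$ for which it stops without calling on seeing $(\text{free},w)$. If no $\xi$ is regular, take both sets empty. Put $g=d(\Gamma)$.

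For regular $\xi$, a call has probability at least $\theta g$, so $b(\xi)\le M-\theta g$. A positive $H_2$ can be collected only if $u\in W\cup\Gamma$, and a positive $H_3$ only if $v\notin W$. Moreover,
$$\mathbf 1[u\in W\cup\Gamma]+\mathbf 1[v\notin W]\le1+\mathbf 1[u\in W,\ v\notin W]+\mathbf 1[u\in\Gamma].$$
Together with (4) and (5), this shows that every $\xi$, regular or not, satisfies
$$J(\xi)\le M-\theta g\,\mathbf 1[\phi=\text{late}]+\frac\eta\theta\mathbf 1[\phi=\text{free}]\big(1+\mathbf 1[u\in W,\ v\notin W]+\mathbf 1[u\in\Gamma]\big).$$
Taking expectations,
$$\mathbb E J\le M+\eta(1+\mathrm{mc}(G))+g\Big(\eta-\frac{\theta(1-\theta)}2\Big)\le M+\eta(1+\mathrm{mc}(G)).$$
Subtracting the cost $c$ completes the proof. $\square$

By the choice of $M$, a round is worth $1+\eta(\mathrm{mc}(G)-\beta)$. It is worth more than one call exactly when $\mathrm{mc}(G)>\beta$.

**THEOREM 3.** *Fix $n\ge2$ and costs $0\le C_L<C_G<\infty$. There is a constant $K'$, depending only on $C_L/C_G$, such that for each fixed horizon $T\ge K'$, achieving the ratio $K'/T$ on DMPs with $U\ge0$ is NP-hard.*

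PROOF. It suffices to treat two agents, with costs rescaled as above. Let $S=\lfloor(T-2)/3\rfloor$. At step 1, each agent $i$ independently draws a uniform *key* $\kappa_i\in[S]$. Then come $S$ rounds with independent draws, where round $k$ occupies steps $3k-1$, $3k$ and $3k+1$. An agent's quality records the step, its key, and its draw in the current round, if that has been made.

The round with $k\equiv\kappa_1+\kappa_2\pmod S$ is *live*, and pays according to Table 2. The utility is zero at all other steps. The two chains are independent, and the DMP has polynomial size.

Suppose $\mathrm{mc}(G)\ge\beta+\delta$. The agents call at step 1, wait for the live round, and play it optimally. By Lemma 3, $\mathrm{OPT}\ge\eta\delta$.

Suppose instead that $\mathrm{mc}(G)\le\beta$, and fix a policy. We split the outcomes into three events.

*The process ends before the live round.* The payoff is at most zero.

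*The live round is reached after at least one call.* Condition on both agents' trajectories before that round. Its draws are independent of these trajectories, so the policy induces a policy for a single round. Continuing beyond the round earns nothing. By Lemma 3, the expected payoff from this point on is at most 1. At least 1 has already been paid, so this event contributes at most zero.

*The live round is reached without a call.* Let $\sigma_i$ be the first step at which agent $i$ would stop or call if the other agent did neither. It depends only on agent $i$'s trajectory. The payoff can be positive only if $\min(\sigma_1,\sigma_2)$ lies in the live round. Let $Z_k=\sum_s(F_s+\eta H_s)$, evaluated on the draws of round $k$. This event contributes at most
$$\sum_{i=1}^2\sum_{k=1}^S\mathbb E\big[\mathbf 1[\sigma_i\text{ is in round }k]\,\mathbf 1[k\text{ is live}]\,Z_k\big].$$
Condition on agent $i$'s whole trajectory. The other key is still uniform and independent of all the draws, so round $k$ is live with probability $1/S$, independently of $Z_k$. By (4), the conditional mean of $Z_k$ is at most $3(M+c)+\theta\le10$. Since $\sigma_i$ lies in at most one round, the sum is at most $20/S$.

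It is therefore NP-hard to distinguish $\mathrm{OPT}\ge\eta\delta$ from $\mathrm{OPT}\le20/S$. For $T\ge8$ we have $S\ge T/6$, so any $K'>120/(\eta\delta)$ proves the claim. $\square$

The blind policy matches Theorem 3 up to the constant $K'$. The remaining costs are easy.

**THEOREM 4.** *If $C_G\le C_L$, an optimal policy and its value can be computed in polynomial time.*

PROOF. Given any policy, simulate it by making one call at each step where some agent would have monitored in either way. By induction on the steps, every agent knows all the observations made in the simulated policy. The agents therefore know when to call and when to stop. The utility is unchanged, and the cost does not increase because $C_G\le C_L$.

So we may assume that all information is common. What remains is the single-agent problem of [10] on the joint chain, which is solved by
$$V(\vec q,t)=\max\Big\{\max_{t'\ge t}\mathbb E[U(\vec q^{\,t'},t')\mid\vec q^{\,t}=\vec q\,],\ \ \max_{t'>t}\mathbb E[V(\vec q^{\,t'},t')\mid\vec q^{\,t}=\vec q\,]-C_G\Big\}.$$
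This recursion has one state for each entry of the utility table. $\square$

## 5. RELATED WORK

The closest work is that of Carlin and Zilberstein [5, 17], who introduced the model, proved NP-completeness, and gave greedy and bilinear programming methods. We know of no earlier bound on the approximation ratios achievable for this model. Their reduction starts from the decentralized detection problem of Tsitsiklis and Athans [15]. The dynamic programs in Theorems 2 and 4 come from [5] and from Hansen and Zilberstein [10].

General decentralized planning is NEXP-complete [4] and remains hard to approximate [13]. Those results concern much richer models and do not transfer to DMPs. Goldman and Zilberstein [9] classified the exact complexity of several subclasses with independent transitions. Cogill and Lall [6] gave an approximation algorithm for static team decision problems. For a single decision maker with correlated rewards and suitable oracles, AmaniHamedani et al. [2] recently gave a near-polynomial-time approximation scheme for optimal stopping. The $1/T$ guarantee for a fixed stopping time is standard in that literature.

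Our reductions draw on several known ideas. Lemma 1 uses partition systems and label decoding as in Feige's work on covering [8]. Bundling independent questions to make an average concentrate is related to Moshkovitz's fortification [12]. Moving correlations into the utility by a change of measure goes back to Witsenhausen [16]. Encoding a cut by an arc player and a vertex player follows Alon and Naor [1]. The parts specific to this paper are the telescoping $n$-phase construction and its monotone realization, the round in which calls do not pay, and the use of monitoring costs to turn a constant gap into one of order $T$.

## 6. CONCLUSIONS AND FUTURE WORK

For nonnegative utilities and a fixed number $n\ge2$ of agents, the monitoring costs determine how well decentralized monitoring can be approximated. The problem is easy if global monitoring is no more expensive than local monitoring. Otherwise, unless P = NP, the best ratio over long horizons is exactly $1/n$ when local monitoring is free and communication is impossible, and is of order $1/T$ in every other case.

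Several questions remain. We have not determined the best constants $K$ and $K'$, or the best ratio for short horizons. Theorem 3, unlike Theorem 1, is not proved for monotone instances. Finally, our hard instances assign large utilities to rare outcomes, and those of Theorem 1 use exponentially small probabilities. It would be useful to identify properties of measured performance profiles that exclude such instances.
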